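\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\def\D{\mathcal{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\eps{\varepsilon}
\def\tmix{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Glauber dynamics for tree motifs]{A dichotomy for Glauber dynamics on trees\\ and applications to Network Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Network Dictionary Learning can draw its data from a Glauber chain on the homomorphisms of a motif into a network. For tree motifs this chain is known to converge, and for the familiar spin systems it mixes in polynomial time on all trees of bounded degree. In this paper, we determine the hard constraints for which this is always so. Every choice of weights on a connected graph $H$ gives polynomial mixing on bounded-degree trees if and only if $H$ can be folded to a single edge or loop. For every other $H$, an open set of weights gives mixing time at least $\exp(n^{1-\eps})$ on suitable $n$-node trees of bounded degree, with free boundary. For a fixed network we identify two obstructions to rapid mixing, one combinatorial and one topological, and we prove that rapid mixing on trees is undecidable. As applications, proper $q$-colorings with $q\ge 4$ mix rapidly on trees exactly when two of the $q$ activities coincide, and on a large class of sparse networks the sampler for a three-legged motif needs exponential time, at a rate that we compute exactly.
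\end{abstract}

\maketitle

\section{Introduction}

Many learning algorithms receive their data from a Markov chain. Lyu, Needell, and Balzano \cite{LNB} proved that online matrix factorization converges on such data, and built on this the method of \textit{Network Dictionary Learning} (NDL), developed further in \cite{LKVP}. One fixes a template graph $F$, called a motif, runs a Markov chain on the homomorphisms from $F$ into a network $\G$, and factorizes the adjacency patterns that the chain visits. One of the two samplers used there is the \textit{Glauber chain} of \cite{LMS}, which moves one node of the motif at a time.

The guarantee for NDL in \cite{LNB} is asymptotic, and the later rates for the optimization step \cite{Lyu} take the mixing rate of the sampler as an input. It remains to know whether the sampler mixes in a reasonable time. Trees are the natural motifs for this question, since for them the Glauber chain is irreducible on every connected network, up to parity. If we regard the nodes of $\G$ as spin values, the question becomes a basic one about spin systems:
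\begin{center}
\textit{Which spin systems have polynomially mixing Glauber dynamics on all bounded-degree trees?}
\end{center}
The answer is positive for the Ising model at every temperature \cite{BKMP} and for proper colorings with any number $q\ge 3$ of colors \cite{GJK,LMP}. One might expect it to be positive whenever the chain is irreducible. We show that this is far from true.

\subsection{Theoretical contribution}

Our main result, Theorem \ref{thm:dichotomy}, is a complete dichotomy in terms of the graph $H$ of allowed pairs of spins. If $H$ is dismantlable, then mixing on trees is polynomial for all weights. If it is not, then mixing is nearly exponential for an open set of weights. The slow examples use no boundary condition and no site-dependent field.

Theorem \ref{thm:individual} treats a single network and separates two causes of slow mixing. The first is \textit{freezing}. The shape of a tree gives its root a slight preference among spins, and under a precise combinatorial condition these preferences can be amplified without bound at bounded degree. The second is \textit{entanglement}. A branched motif winds around the cycles of the network, and it can release itself only by retracting a whole leg. Entanglement is governed by the square group, which is the fundamental group of the network with its $4$-cycles filled in. When this group is finite, we show that freezing is the only obstruction. When it has infinitely many ends, we find the exact exponential rate of the mixing time for a three-legged motif. Together these results imply that no algorithm can decide whether a given unweighted network mixes rapidly on trees (Theorem \ref{thm:undecidable}).

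\section{Background}

In this section, we define the chain and review earlier work.

\subsection{Motif sampling and the Glauber chain}

A \textit{network} is a triple $\G=(V,A,\alpha)$, where $V$ is a set of $q$ elements, $A:V^2\to[0,\infty)$ is symmetric, and $\alpha:V\to(0,\infty)$. We call the elements of $V$ \textit{colors}, to distinguish them from the nodes of the motif. The \textit{support} of $\G$ is the graph $H$ on $V$ in which $a\sim b$ if $A(a,b)>0$. Loops are allowed. For a tree $F$ with $n$ nodes, the target distribution on homomorphisms $\x:F\to H$ is
\begin{equation}
\pi(\x)=\pi_F(\x)\ \propto\ \prod_{v\in F}\alpha(\x(v))\prod_{uv\in E(F)}A(\x(u),\x(v)).
\end{equation}
The Glauber chain $(\x_t)_{t\ge0}$ picks a uniformly random node of $F$ and resamples its color from $\pi$, given all the other colors.

Suppose that $H$ is connected. Two colors are in the same \textit{class} if a walk of even length joins them, so there are two classes if $H$ is bipartite and one otherwise. The chain preserves the class of each node. We always fix the class of one node and condition $\pi$ on it. The chain is then irreducible (see \cite{LMS,Wro18}). We write $\tmix(F,\G)$ for its total variation mixing time at level $1/4$, maximized over the choice of class.

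\subsection{Earlier work}

Berger, Kenyon, Mossel, and Peres \cite{BKMP} proved polynomial bounds on trees by a cutwidth argument. For colorings with few colors, Goldberg, Jerrum, and Karpinski \cite{GJK} answered a question of Hayes, Vera, and Vigoda by ruling out superpolynomial mixing on complete trees. Lucier, Molloy, and Peres \cite{LMP} treated all bounded-degree trees. Like them, we use a recursion over blocks. For an arbitrary unweighted $H$, Dyer, Goldberg, and Jerrum \cite{DGJ} proved the bound $O(n^5)$ when $F$ is a path.

Brightwell and Winkler \cite{BW} showed that dismantlability characterizes both the connectivity of all homomorphism spaces and the absence of frozen Gibbs measures. Dyer, Jerrum, and Vigoda \cite{DJV} showed that a dismantlable graph admits \textit{some} weights with rapid mixing on all graphs of a given degree. Our lower bound starts from the frozen labelings in \cite{BW}. The new point is that a finite tree with free boundary can be made to enforce them.

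The use of homotopy for recoloring problems is due to Wrochna \cite{Wro20}, and the square group appears in \cite{Mat,CGHO}. Chandgotia, Gangloff, Hellouin de Menibus, and Oprocha \cite{CGHO} combined it with undecidability in group theory to study gluing properties of homomorphisms from $\mathbb{Z}^2$. We borrow that strategy for Theorem \ref{thm:undecidable}. In polymer physics, slow relaxation by leg retraction was predicted by de Gennes \cite{dG}, and its cost on a regular tree was computed by Helfand and Pearson \cite{HP}. A related bottleneck for a spin chain with one open end was found by Han, Chen, and Lake \cite{HCL}.

\subsection{Notation}

We write $N(a)$ for the set of neighbors of a color $a$, and $N(S)=\bigcup_{a\in S}N(a)$. In a rooted tree, $T_v$ is the subtree consisting of $v$ and its descendants. To \textit{glue} rooted trees is to identify their roots. For a set $B$ of nodes and a function $f$ of the configuration, let
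\[
\D_B(f)=\E\big[\Var(f\mid \text{colors outside }B)\big],\qquad \D_v=\D_{\{v\}}.
\]
The positive constants $c,C$ may change from line to line. They may depend on the network and on fixed parameters such as the degree bound, but never on the size of the motif.

\section{Preliminary discussions}

We introduce here the three structures in terms of which the results are stated. The lemmas in this section are elementary, and are proved in Appendix \ref{app}.

\subsection{Folds}

If $a\ne b$ and $N(a)\subseteq N(b)$, then deleting $a$ is called a \textit{fold}. A connected graph is \textit{dismantlable} if a sequence of folds reduces it to a single edge or a single loop. (Allowing the edge extends the definition in \cite{BW} to bipartite graphs.) We call a connected graph $K$ \textit{stiff} if it admits no fold and each of its colors has at least two neighbors. In a stiff graph, $a$ is the only color adjacent to all of $N_K(a)$. A \textit{retraction} onto an induced subgraph is a homomorphism onto it that fixes it pointwise.

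\begin{lemma}\label{lem:fold}
Let $H$ be connected with at least one edge.
\begin{description}
\item[(i)] If folds reduce $H$ to $K$, then there are homomorphisms $r_0=\mathrm{id},r_1,\dots,r_s$ from $H$ to itself such that $r_s$ is a retraction onto $K$, and $r_i(a)\sim r_{i+1}(b)$ whenever $a\sim b$.
\item[(ii)] If $H$ is not dismantlable, then it retracts onto a stiff graph.
\end{description}
\end{lemma}

\subsection{Profiles and the exposed graph}

Let $Q(a,b)=A(a,b)\alpha(b)$. The \textit{profile} of a rooted tree $T$ is the positive function on $V$ defined recursively by
\begin{equation}
Z_T=\prod_{w\text{ child of the root}}QZ_{T_w},
\end{equation}
where the empty product is $\mathbf 1$. Under $\pi_T$, the color of the root has law proportional to $\alpha Z_T$ on its class. Gluing trees multiplies their profiles.

Write $a\equiv b$ if $a$ and $b$ are in the same class and $Z_T(a)=Z_T(b)$ for all $T$. This is a weighted form of color refinement (compare \cite{Dvo}). The network is \textit{reduced} if $a\equiv b$ implies $a=b$. This holds, for instance, when the weighted degrees $Q\mathbf 1(a)$ are distinct.

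\begin{lemma}\label{lem:reduce}
Merging equivalent colors gives a reduced network with the same classes and the same profiles as $\G$.
\end{lemma}

We call this network the \textit{reduction} of $\G$. One of its colors is \textit{exposed} if it is the unique maximizer of some profile on its class. The \textit{exposed graph} $H^*$ of $\G$ is the subgraph of the support of the reduction induced by the exposed colors. We will see that $H^*$ is connected and has an edge. If $Q\mathbf 1$ is constant, as for an unweighted regular graph, then $H^*$ is an edge or a loop.

\subsection{The square group}

A \textit{flip} changes one interior color of a walk in $H$ so that the result is again a walk. Inserting a \textit{backtrack} replaces a color $a$ of a walk by $(a,b,a)$ with $b\sim a$. Two walks are \textit{homotopic} if they are related by flips and by insertions and deletions of backtracks.

Fix a base color. The \textit{square cover} $X$ is the graph whose vertices are the homotopy classes of walks from the base color, where a class is adjacent to its one-step extensions. The \textit{square group} $\Gamma$ consists of the classes of closed walks. The graph $X$ is bipartite, and the endpoint map $X\to H$ is bijective on neighborhoods. The group $\Gamma$ acts on $X$, freely and transitively on each fiber, so $X$ is quasi-isometric to $\Gamma$. If $H$ has no loops, then $\Gamma$ is the fundamental group of the complex obtained by attaching a disc to each $4$-cycle. We make $X$ a network by pulling back $A$ and $\alpha$.

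\begin{lemma}\label{lem:homotopy}
The following hold.
\begin{description}
\item[(i)] A homomorphism from a tree to $H$ has exactly one lift to $X$ for each lift of the color of its root. Each Glauber update lifts to a Glauber update at the same node, with the same probability. Any two walks in $X$ with the same endpoints are homotopic.
\item[(ii)] Let $w,w'$ be homotopic walks. For all large $N$, any two walks of length $N$ obtained from $w$ and $w'$ by inserting backtracks are related by flips alone.
\item[(iii)] A fold does not change $\Gamma$. In particular, $\Gamma$ is finite if $H$ is dismantlable.
\end{description}
\end{lemma}

\section{Statement of main results}

\subsection{Setup and assumptions}

Our only standing assumption is that the support $H$ is connected and has at least one edge. We compare the following two properties of a network.
\begin{description}
\item[(R)] $\G$ is \textit{rapid} if for every $\Delta$ there is $C$ such that $\tmix(F,\G)\le Cn^C$ for all $n$-node trees $F$ of maximum degree at most $\Delta$.
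\item[(T)] $\G$ is \textit{torpid} if for every $\eps>0$ there is $\Delta$ such that $\tmix(F,\G)\ge\exp(n^{1-\eps})$ for arbitrarily large $n$-node trees $F$ of maximum degree at most $\Delta$.
\end{description}

The \textit{spider} $F_k$ consists of three paths of $k$ edges, called legs, that start at a common center. Its three leaves are its \textit{feet}. Let $\lambda$ be the largest eigenvalue of the matrix $\sqrt{\alpha(a)}A(a,b)\sqrt{\alpha(b)}$, and let $\widetilde\lambda\le\lambda$ be the norm of the corresponding operator on $\ell^2(X)$. Recall that $\Gamma$ has \textit{infinitely many ends} if removing finite sets from $X$ can leave arbitrarily many infinite components. This holds for every free product of two nontrivial groups that are not both of order two.

\subsection{Statement of main results}

\begin{theorem}\label{thm:dichotomy}
Let $H$ be a finite connected graph with at least one edge, loops allowed.
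\begin{description}
\item[(i)] If $H$ is dismantlable, then every network with support $H$ is rapid.
\item[(ii)] Otherwise, there is a nonempty open set of weights $(A,\alpha)$ with support $H$ for which the network is torpid.
\end{description}
\end{theorem}

The second result describes individual networks.

\begin{theorem}\label{thm:individual}
Let $\G$ be a network with exposed graph $H^*$ and square group $\Gamma$.
\begin{description}
\item[(i)] If $H^*$ is not dismantlable, then $\G$ is torpid.
\item[(ii)] If $H^*$ is dismantlable and $\Gamma$ is finite, then $\G$ is rapid.
\item[(iii)] If $\Gamma$ has infinitely many ends, then $\widetilde\lambda<\lambda$ and, as $k\to\infty$,
\begin{equation}\label{eq:spider}
c\,(\lambda/\widetilde\lambda)^k\ \le\ \tmix(F_k,\G)\ \le\ e^{o(k)}(\lambda/\widetilde\lambda)^k.
\end{equation}
The upper bound holds for every network.
\end{description}
\end{theorem}

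Thus a network with finite square group is either rapid or torpid, and its exposed graph decides which. Theorem \ref{thm:individual} does not cover the case where $H^*$ is dismantlable and $\Gamma$ is infinite with one or two ends. Our last result shows that no classification of all individual networks can be algorithmic, although the criterion in Theorem \ref{thm:dichotomy} is easy to test.

\begin{theorem}\label{thm:undecidable}
No algorithm decides whether a given finite connected simple graph, with unit weights, is rapid. This remains true under the promise that the graph is either rapid or has $\tmix(F_k,\G)\ge e^{\Omega(k)}$.
\end{theorem}

\section{Application I: Proper colorings in an external field}

In this section, $A$ is the adjacency matrix of the complete graph $K_q$, so that $\pi$ is the distribution on proper $q$-colorings with activities $\alpha$. Equal activities give rapid mixing \cite{LMP}. An arbitrarily small homogeneous perturbation destroys it.

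\begin{corollary}
If $q\ge3$ and the activities are pairwise distinct, then $\G$ is torpid. If $q\ge4$ and two activities coincide, then $\G$ is rapid.
\end{corollary}

\begin{proof}
In the first case $Q\mathbf 1(a)=\sum_b\alpha(b)-\alpha(a)$ is injective, so $\G$ is reduced. Suppose that some color is not exposed. Give it to the center of a star whose leaves carry all the exposed colors. By Lemma \ref{lem:select} (ii) below, the center can be properly recolored with an exposed color, which is absurd. Hence $H^*=K_q$, and Theorem \ref{thm:individual} (i) applies.

In the second case two adjacent colors are equivalent by symmetry. The support of the reduction then has a color adjacent to every color, including itself, so it is dismantlable. By Propositions \ref{prop:balanced} and \ref{prop:rapid}, it remains to check that $\Gamma$ is finite. A walk $(a,b,c,d)$ with $d\ne a$ flips to $(a,d,c,d)$, which is homotopic to $(a,d)$. In a walk $(a,b,c,a,e)$ we can arrange $b\ne e$ by a flip, since $q\ge4$, and then shorten the last three steps in the same way. So every walk is homotopic to one of length at most three.
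\end{proof}

\section{Application II: Network Dictionary Learning on sparse networks}

In this section, we return to motif sampling. Suppose that $H$ is a simple graph with two edges that lie on no $4$-cycle and whose joint removal leaves $H$ connected. Then $\Gamma$ has a free factor that is free of rank two, so \eqref{eq:spider} holds for all weights. This covers every connected graph that has no $4$-cycle and more edges than vertices. In that case $X$ is the universal covering tree. For a $d$-regular such graph with unit weights we obtain
\[
\tmix(F_k,\G)=\left(\frac{d}{2\sqrt{d-1}}\right)^{k+o(k)},\qquad d\ge3.
\]
The path motif used in the experiments of \cite{LNB} mixes in polynomial time on these networks \cite{DGJ}. A single branch point therefore makes an exponential difference.

NDL does not see $\x_t$ itself, but only the \textit{patch} $A_{\x_t}=(A(\x_t(u),\x_t(v)))_{u,v\in F}$. The patches are affected as well, even from a warm start.

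\begin{corollary}
Suppose that $\alpha\equiv1$, the rows of $A$ are distinct, and $\Gamma$ has infinitely many ends. For each $\delta>0$ there is $c>0$ such that the following holds for the motif $F_k$ when $k$ is large. There are a set $\mathcal P$ of patches and an initial distribution bounded by $\pi/c$ for which
\[
\pi(A_{\x}\in\mathcal P)\le\delta,\qquad\text{but}\qquad \P(A_{\x_t}\in\mathcal P)\ge1-\delta\quad\text{for all }t\le c\,(\lambda/\widetilde\lambda)^k.
\]
\end{corollary}

\begin{proof}
Take the set $S$ from Proposition \ref{prop:bottleneck} with $\pi(S)\le\delta/q!$. Start from $\pi(\cdot\mid S)$, and let $\mathcal P$ consist of the patches of the surjective elements of $S$. The law of $\x_t$ is at most $\pi/\pi(S)$ at all times. Hence $\P(\x_t\notin S)\le Ct(\widetilde\lambda/\lambda)^k$. Also $\x_t$ is surjective with probability $1-o(1)$, since under $\pi$ the law of a leg is comparable to that of an irreducible Markov chain on $V$. This gives the second bound.

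If $\x$ is surjective, then two rows of $A_\x$ agree exactly when the corresponding nodes have the same color. So $A_\y=A_\x$ forces $\y=g\circ\x$ for a permutation $g$ of $V$ that preserves $A$. Such a $g$ preserves weights, whence $\pi(A_\x\in\mathcal P)\le q!\,\pi(S)$.
\end{proof}

The obstruction lies in the sampler and not in the distribution. On a tree, $\pi$ can be sampled exactly from the root downward once the profiles have been computed.

\section{Proofs of the main results}

\subsection{Preliminary bounds}

The Glauber chain is reversible with nonnegative spectrum, and $\log(1/\min\pi)\le Cn$. The standard spectral and bottleneck bounds \cite[Ch.~12 and Ch.~7]{LP} therefore give, for $\tau\ge1$,
\begin{align}
\Var f\le\tau\sum_v\D_v(f)\ \text{ for all }f\quad&\Longrightarrow\quad\tmix\le C\tau n^2,\label{eq:upper}\\
0<\pi(S)\le1/2\quad&\Longrightarrow\quad\tmix\ge\frac1{4\,\P_\pi(\x_1\notin S\mid\x_0\in S)}.\label{eq:lower}
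\end{align}
We fix an even number $D$ such that any two colors in the same class are joined by a walk of length exactly $D$.

\subsection{Exposed colors and freezing}

Let $R$ be a fixed tree, with the class of one node fixed. Attaching a rooted tree $W_v$ at each node $v\in R$ produces a tree whose distribution has marginal on $R$ proportional to $\pi_R(\x)\prod_vZ_{W_v}(\x(v))$. Let $\mathcal N(R)$ be the closure of the set of all these marginals. The next proof isolates maximizers by attaching many copies of one tree, a device familiar from the complexity theory of $H$-colorings \cite{GKP}.

\begin{lemma}\label{lem:select}
Suppose that $\G$ is reduced.
\begin{description}
\item[(i)] The support of every $\nu\in\mathcal N(R)$ contains a homomorphism into $H^*$.
\item[(ii)] For every homomorphism $\x:R\to H$ there is a homomorphism $R\to H^*$ that agrees with $\x$ wherever $\x$ takes an exposed color.
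\end{description}
In particular, $H^*$ is connected and has an edge.
\end{lemma}

\begin{proof}
Among the elements of $\mathcal N(R)$ with support contained in that of $\nu$, choose $\nu'$ with minimal support. Fix $v\in R$ and a rooted tree $W$. The law proportional to $\nu'(\x)Z_W(\x(v))^m$ belongs to $\mathcal N(R)$, and so does its limit as $m\to\infty$. By minimality, $Z_W(\x(v))$ is constant on the support of $\nu'$. This holds for all $v$ and $W$, and $\G$ is reduced, so $\nu'$ is a point mass at some $\x$.

Hence there are trees $F\supseteq R$ under which each $v\in R$ has color $\x(v)$ with probability arbitrarily close to one. The law of this color is proportional to $\alpha$ times the profile of $F$ rooted at $v$. So $\x(v)$ is exposed, which shows (i).

For (ii), at each node $v$ whose color is exposed, attach $m$ copies of a tree that exposes $\x(v)$. As $m\to\infty$, the marginal on $R$ converges to a law supported on the homomorphisms that agree with $\x$ at these nodes. Now apply (i). The last assertion follows by taking $R$ to be a path.
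\end{proof}

\begin{prop}\label{prop:torpid}
If $H^*$ retracts onto a stiff graph $K$, then $\G$ is torpid.
\end{prop}

\begin{proof}
The first two steps concern only profiles, so we carry them out in the reduction.

\textit{Step 1: Disjoint sets of colors.} For $a\in K$ define
\[
S_0(a)=\{a\},\qquad S_{j+1}(a)=\bigcap_{b\in N_K(a)}N(S_j(b)).
\]
We claim that $S_j(a)\cap S_j(a')=\emptyset$ for $a\ne a'$. Let $j\ge1$, and consider the rooted tree of walks in $K$ of length at most $j$ from $a$, each labeled by its last color. A color $u$ lies in $S_j(a)$ exactly when this tree has a homomorphism to $H$ that sends the root to $u$ and each node at depth $j$ to its label.

If $u$ lies in both sets, glue the trees for $a$ and $a'$. By Lemma \ref{lem:select} (ii) and the retraction, the glued tree has a homomorphism to $K$ that sends each node at depth $j$ to its label. Since $K$ is stiff, induction from the leaves shows that every node is sent to its label. The root is then sent to both $a$ and $a'$, a contradiction.

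\textit{Step 2: Amplification.} Fix an integer $M\ge2$ and put $\delta_j=\exp(-M^j)$. We construct trees $T_j(a)$, for $a\in K$, whose profiles $Z_{j,a}$ satisfy, for all $u$ in the class of $a$,
\begin{equation}\label{eq:amplify}
Z_{j,a}(u)\le Z_{j,a}(a),\qquad\text{and}\qquad Z_{j,a}(u)\le\delta_jZ_{j,a}(a)\ \text{ if }u\notin S_j(a).
\end{equation}
Let $\kappa\ge1$ be the largest row sum of $Q$ divided by its smallest positive entry. By gluing copies of a tree that exposes $a$, we get a tree $W_a$ with
\[
Z_{W_a}(u)\le e^{-1}\kappa^{-q}Z_{W_a}(a)
\]
for all $u\ne a$ in the class of $a$. Put $T_0(a)=W_a$. To form $T_{j+1}(a)$, glue $M$ copies of $W_a$, and then give the root $M$ further children with subtree $T_j(b)$ for each $b\in N_K(a)$.

Assume \eqref{eq:amplify} at level $j$, and let $b\in N_K(a)$. Since $QZ_{j,b}(a)\ge Q(a,b)Z_{j,b}(b)$, the ratio $QZ_{j,b}(u)/QZ_{j,b}(a)$ is at most $\kappa$, and it is at most $\kappa\delta_j$ if $u\notin N(S_j(b))$. For $u\ne a$, the copies of $W_a$ cancel all the factors $\kappa$. If $u\notin S_{j+1}(a)$, then a factor $\delta_j^M=\delta_{j+1}$ remains. This proves \eqref{eq:amplify}. The tree $T_j(a)$ has maximum degree at most $C_0M$ and at most $(C_0M)^{j+1}$ nodes, where $C_0$ does not depend on $M$ or $j$.

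\textit{Step 3: The bottleneck.} Choose distinct $a,a'\in K$ with a common neighbor, so that they lie in the same class $U$. Let $F$ be obtained by gluing $T_j(a)$ and $T_j(a')$ at a root $v$, whose class we fix to be $U$. We now return to the original network, pulling back the profiles and the sets $S_j$.

List $U$ in decreasing order of $Z=Z_{j,a}$. By \eqref{eq:amplify}, the value has dropped by a factor $\delta_j$ at the first color outside $S_j(a)$. Some single step up to that point drops by a factor $\delta_j^{1/q}$. Hence there is a nonempty set $S\subseteq S_j(a)$ with
\[
Z(u)\le\delta_j^{1/q}Z(b)\qquad\text{for all }b\in S,\ u\in U\setminus S.
\]
Given $\x(v)=b$, the probability that all children of $v$ in $T_j(a)$ have colors adjacent to $u$ is at most $CZ(u)/Z(b)$. Indeed, on this event we may recolor the root of $T_j(a)$ with $u$, and this injection changes the weight by a factor bounded in terms of $M$ and $\G$. An update can move $v$ to $u$ only on this event. Therefore
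\[
\P_\pi(\x_1(v)\notin S\mid\x_0(v)\in S)\le C\delta_j^{1/q}.
\]
The same bound holds for a nonempty set $S'\subseteq S_j(a')$. The sets $S$ and $S'$ are disjoint, so one of the events $\{\x(v)\in S\}$ and $\{\x(v)\in S'\}$ has probability at most $1/2$. By \eqref{eq:lower}, we get $\tmix\ge c\exp(M^j/q)$, while $n\le2(C_0M)^{j+1}$. It remains to choose $M$ with $\log M/\log(C_0M)>1-\eps$ and let $j\to\infty$.
\end{proof}

We call $\G$ \textit{balanced} if for every $\Delta$ the ratios $Z_T(a)/Z_T(b)$ are bounded, over all colors $a,b$ in the same class and all rooted trees $T$ of maximum degree at most $\Delta$. A network is balanced if and only if its reduction is.

\begin{prop}\label{prop:balanced}
If $H$ or $H^*$ is dismantlable, then $\G$ is balanced.
\end{prop}

\begin{proof}
Let $J$ be the dismantlable graph in question. If $J=H^*$, pass to the reduction first. Suppose that $\G$ is not balanced. Then there are a color $a$ and a sequence of rooted trees of bounded degree along which the probability that the root has color $a$, given its class, tends to zero.

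Take $r_0,\dots,r_s$ for $J$ from Lemma \ref{lem:fold}, with $r_s$ mapping onto an edge or a loop. Along a subsequence, the nodes at depth at most $D+s$ form a fixed tree $R$, and the marginals on $R$ converge. The support of the limit contains a homomorphism $\x:R\to J$. This is trivial if $J=H$, and is Lemma \ref{lem:select} (i) otherwise.

Define $\x'=r_i\circ\x$ at depth $D+s-i$, for $0\le i\le s$. All nodes at depth $D$ receive the same color, which lies in the class of $a$. Color the depths $0,\dots,D$ by following a walk from $a$ to that color (or any walk from $a$, if depth $D$ is empty). Then $\x'$ is a homomorphism with root color $a$, and it agrees with $\x$ at depth $D+s$. The marginal probabilities of $\x'$ and $\x$ therefore have a fixed positive ratio along the subsequence. This is a contradiction.
\end{proof}

\subsection{Rapid mixing}

The aim of this subsection is the following statement.

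\begin{prop}\label{prop:rapid}
A balanced network with finite square group is rapid.
\end{prop}

Let $F$ be a rooted tree of maximum degree at most $\Delta$. We assume that the profiles of its subtrees $T_w$ have bounded ratios on each class, and we let the constants depend on this bound. Then
\begin{equation}\label{eq:elliptic}
\pi(\x(w)=b\mid\x(v)=a)=\frac{Q(a,b)Z_{T_w}(b)}{QZ_{T_w}(a)}\ge c
\end{equation}
whenever $w$ is a child of $v$ and $b\sim a$.

\begin{lemma}\label{lem:star}
Let $B$ consist of a node $v$ and the subtrees $T_w$ of some of its children. Then
\[
\D_B(f)\le C\Big(\D_v(f)+\sum_w\D_{T_w}(f)\Big).
\]
\end{lemma}

\begin{proof}
Condition on the colors outside $B$. The set $L$ of possible colors of $v$ is a whole class if $B=F$, and is the common neighborhood of some colors otherwise. In both cases any two elements of $L$ are linked by at most $q$ steps within $L$, where each step joins two colors with a common neighbor. Every color in $L$ has probability at least $c$.

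The subtrees are independent given $\x(v)$, so the Efron--Stein inequality gives
\[
\E\Var(f\mid\x(v))\le\Sigma:=\sum_w\D_{T_w}(f).
\]
Put $m(a)=\E[f\mid\x(v)=a]$. Suppose that $a,a'\in L$ have a common neighbor $b$. Let $G$ be the event that all children of $v$ in $B$ have color $b$, and put $m_G(a)=\E[f\mid\x(v)=a,G]$. By \eqref{eq:elliptic} and the Cauchy--Schwarz inequality, $(m(a)-m_G(a))^2\le C\Sigma$, and likewise for $a'$. Given $G$, the color of $v$ is independent of the rest of $B$, so $(m_G(a)-m_G(a'))^2\le C\D_v(f)$. Summing over the linking steps bounds $\Var m(\x(v))$, and the assertion follows.
\end{proof}

The next lemma carries a bounded supply of backtracks along a path, and uses it to rewrite the path as it goes. The free parameters $s_j$ will prevent a polynomial loss at each level of the recursion.

\begin{lemma}\label{lem:spine}
Suppose that any two walks in $H$ with the same endpoints are homotopic. Let $\mu$ be the law of a possibly time-inhomogeneous Markov chain $(\sigma_0,\dots,\sigma_h)$ that has $\sigma_0$ fixed and moves along the edges of $H$, using each available edge with probability at least $c$. Then for all positive $s_1,\dots,s_h$ with sum $s$,
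\[
\Var_\mu g\le C\sum_{j=1}^h\frac s{s_j}\,\D^\mu_j(g),
\]
where $\D^\mu_j(g)=\E_\mu\Var_\mu(g\mid\sigma_i,\ i\ne j)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:homotopy} (ii), there is $M$ such that any two walks of length $D+1$ with the same endpoints are related by flips once $M$ backtracks have been inserted in each. Put $N=D+2M$.

Let $\sigma,\sigma'$ be independent with law $\mu$, each extended to an infinite walk by a fixed rule. For $0\le i\le h$, form the walk that follows $\sigma$ up to time $i$, takes a fixed walk of length $D$ from $\sigma_i$ to $\sigma'_{i+N}$, makes $M$ fixed backtracks, and then follows $\sigma'$ from time $i+N$. Let $\xi^i$ consist of its first $h$ steps. Then $\xi^h=\sigma$, and $\xi^0$ is independent of $\sigma$. So $\Var_\mu g\le\E(g(\xi^h)-g(\xi^0))^2$.

Before truncation, the walks with indices $i$ and $i-1$ differ only between times $i-1$ and $i+N$. There each is a walk of length $D+1$ with $M$ backtracks inserted. Hence $\xi^i$ and $\xi^{i-1}$ are joined by at most $C$ single-site changes in the window $I_i=\{i,\dots,i+N-1\}\cap\{1,\dots,h\}$. Each intermediate walk agrees with $\sigma$ before $I_i$ and with $\sigma'$ after $I_i$. The probability that a given walk $\xi$ occurs among them is thus at most
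\[
\mu(\sigma=\xi\text{ before }I_i)\,\mu(\sigma=\xi\text{ after }I_i)\le C\mu(\xi),
\]
by the Markov property and the lower bound on transitions. Since all nonzero single-site conditional probabilities of $\mu$ are bounded below, we obtain
\[
\E\big(g(\xi^i)-g(\xi^{i-1})\big)^2\le C\sum_{j\in I_i}\D^\mu_j(g).
\]
Put $u_i=\sum_{j\in I_i}s_j$. Then $\sum_iu_i\le Ns$, and the Cauchy--Schwarz inequality gives
\[
\Var_\mu g\le CNs\sum_{i=1}^h\frac1{u_i}\sum_{j\in I_i}\D^\mu_j(g).
\]
Each $j$ lies in at most $N$ windows, and $u_i\ge s_j$ for each of them. This shows the assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rapid}}]
The square cover is a finite network. It is balanced, because its profiles are pulled back from $\G$. By Lemma \ref{lem:homotopy} (i), its Glauber chain projects onto that of $\G$, and so has at least as large a mixing time. We may therefore replace $\G$ by its square cover, to which Lemma \ref{lem:spine} applies.

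For a subtree $T=T_v$ with $v$ not the root of $F$, let $\tau(T)$ be the least constant such that $\D_T(f)\le\tau(T)\sum_{w\in T}\D_w(f)$ for all $f$. Let $v=v_1,v_2,\dots,v_h$ be the path to a leaf that always enters a largest child subtree. Let $B_j$ consist of $v_j$ and the subtrees of its children off this path. We call the latter \textit{side trees}. Each has at most $|T|/2$ nodes.

Condition on the colors outside $T$. Let $\sigma$ be the coloring of the path, preceded by the color of the parent of $v$, and put $g=\E[f\mid\sigma]$. The side trees are independent given $\sigma$, so $\E\Var(f\mid\sigma)\le\sum_j\D_{B_j}(f)$. Given $(\sigma_i)_{i\ne j}$, the block $B_j$ is independent of the rest of $T$, so Jensen's inequality gives $\D^\mu_j(g)\le\D_{B_j}(f)$. By \eqref{eq:elliptic}, we may apply Lemma \ref{lem:spine} with $s_j=|B_j|$. This yields
\[
\D_T(f)\le C\sum_{j=1}^h\frac{|T|}{|B_j|}\,\D_{B_j}(f).
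\]
Now apply Lemma \ref{lem:star} to each $B_j$. The blocks are disjoint and each side tree is smaller than its block, so
\[
\frac{\tau(T)}{|T|}\le C\max\Big\{1,\ \max_{\text{side trees }T'}\frac{\tau(T')}{|T'|}\Big\}.
\]
By induction, $\tau(T)\le|T|\,C^{1+\log_2|T|}$. One more use of Lemma \ref{lem:star}, with $B=F$, gives $\Var f\le Cn^C\sum_v\D_v(f)$. The assertion follows from \eqref{eq:upper}.
\end{proof}

\subsection{The mixing time of a spider}

Let $\psi>0$ satisfy $Q\psi=\lambda\psi$, and put
\[
P(a,b)=\frac{Q(a,b)\psi(b)}{\lambda\psi(a)},\qquad\rho=\widetilde\lambda/\lambda.
\]
We have $c\lambda^j\le Q^j\mathbf 1\le C\lambda^j$. So under $\pi_{F_k}$ the center takes each color of its class with probability at least $c$. Given that color, the legs are independent, and their laws are within constant factors of the law of a $P$-walk.

The lift $\widetilde P$ of $P$ to $X$ is reversible with respect to a measure that is bounded above and below, and its norm is $\rho$. Hence, for $z\in X$,
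\begin{equation}\label{eq:heat}
\|\widetilde P^j(z,\cdot)\|_2\le C\rho^j,\qquad\lim_{j\to\infty}\widetilde P^{2j}(z,z)^{1/2j}=\rho.
\end{equation}
A finitely generated group with infinitely many ends contains a nonabelian free group, by Stallings' theorem \cite{Sta}. In that case $X$ is nonamenable, and therefore $\rho<1$. See \cite[\S10, \S12]{Woe} for these facts about $\rho$.

\begin{prop}\label{prop:bottleneck}
Suppose that $\Gamma$ has infinitely many ends, and let $\delta>0$. For all large $k$ there is a set $S$ of homomorphisms $F_k\to H$ with
\[
c\le\pi(S)\le\delta,\qquad\P_\pi(\x_0\in S,\ \x_1\notin S)\le C\rho^k.
\]
\end{prop}

\begin{proof}
Choose a ball $B\subset X$ such that $X\setminus B$ has three distinct infinite components $U_1,U_2,U_3$, where $U_1$ contains infinitely many ends. Let $m$ be the finite number of $\gamma\in\Gamma$ with $\gamma B\cap B\ne\emptyset$. Choose a ball $B'\supseteq B$ such that $U_1$ contains at least $m/\delta$ infinite components of $X\setminus B'$. For each such component $U$, let $S_U$ be the set of $\x$ that have a lift whose ordered triple of feet lies in $U\times U_2\times U_3$.

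\textit{Some $S_U$ is small.} Two connected sets that both separate the same three vertices from one another must intersect. Otherwise the second set lies in one component of the complement of the first. Two of the three vertices lie in other components, and they are joined through the first set without meeting the second.

It follows that each $\x$ has at most $m$ lifts with feet in $U_1\times U_2\times U_3$. Hence $\sum_U\pi(S_U)\le m$, and some $S=S_U$ has $\pi(S)\le\delta$.

\textit{No $S_U$ is too small.} By \eqref{eq:heat}, a $\widetilde P$-walk started far enough from $B'$ avoids $B'$ forever with probability at least $1/2$. From a fixed lift of the center, the three legs reach such starting points in $U$, $U_2$, and $U_3$ within a bounded number of steps with probability at least $c$. So $\pi(S_U)\ge c$ for large $k$.

\textit{Exits are rare.} Take a lift witnessing $\x_0\in S$. By Lemma \ref{lem:homotopy} (i), an update can lead out of $S$ only by moving a foot whose lift is within distance two of $B'$. The other two feet lie in different components of $X\setminus B$, so one of their legs meets $B$. Thus, in the lift, some foot is within distance $\ell=\operatorname{diam}(B')+2$ of a different leg. This event does not depend on the choice of lift. As $X$ has bounded degree, \eqref{eq:heat} and the Cauchy--Schwarz inequality bound its probability by
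\[
C\max_z\sum_{j=0}^k\ \sum_{d(y,y')\le\ell}\widetilde P^k(z,y)\widetilde P^j(z,y')\le C\sum_{j\ge0}\rho^{k+j}\le C\rho^k.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:retract}
For every network, $\tmix(F_k,\G)\le e^{o(k)}\rho^{-k}$.
\end{prop}

\begin{proof}
Profiles of paths rooted at an end have bounded ratios, so Lemma \ref{lem:star} applies at the center. By \eqref{eq:upper}, it suffices to prove a Poincar\'e inequality for the law $\mu$ of one leg, given the color $a$ of the center.

Fix $\eps>0$. By \eqref{eq:heat}, there is an even $L$ such that a $P$-walk of length $L$ from $a$ is homotopic to the trivial walk with probability $r\ge(e^{-\eps}\rho)^L$. Let $\omega_1,\omega_2,\dots$ be independent walks conditioned on this event, and let $\sigma\sim\mu$ be independent of them. Write $\beta_j$ for a fixed walk made of $j$ equal backtracks at $a$. By Lemma \ref{lem:homotopy} (ii), there is $M$ such that $\beta_{M+L/2}$ is related by flips to $\omega\beta_M$ for every possible value $\omega$ of $\omega_1$. Consider the concatenations
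\[
\eta_j=\omega_1\cdots\omega_j\,\beta_M\,\sigma,\qquad0\le j\le J=\lceil k/L\rceil.
\]
We observe only the first $k$ steps of each walk. The observed part of $\eta_J$ is independent of $\sigma$.

A backtrack can be appended to the far end of $\sigma$ without being observed. It can then be slid to the start of $\sigma$ by $O(k)$ flips, as in \eqref{eq:slide}. Doing so $M$ times leads from $\sigma$ to $\eta_0$. Doing so $L/2$ times, and then turning $\beta_{M+L/2}$ into $\omega_{j+1}\beta_M$, leads from $\eta_j$ to $\eta_{j+1}$. Altogether we observe at most $Ck^2$ single-site changes.

Each intermediate walk consists of $\omega_1\cdots\omega_j$, a closed walk of bounded length, and $\sigma$ with at most one backtrack inserted. There are at most $Ck^2$ choices for $j$, the bounded length, and the position of the backtrack. Given these, all but a bounded number of the observed steps are prescribed steps of the $\omega_i$ or of an initial segment of $\sigma$. So a given walk $\xi$ of length $k$ is observed at some point with probability at most $Ck^2r^{-J}\mu(\xi)$. As in Lemma \ref{lem:spine}, the variance of $g$ is at most the mean square of its total change along the sequence. Bounding this change by $Ck^2$ times the largest single increment gives
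\[
\Var_\mu g\le Ck^6r^{-J}\sum_{j=1}^k\D^\mu_j(g)\le Ck^6e^{\eps k}\rho^{-k}\sum_{j=1}^k\D^\mu_j(g).
\]
Since $\eps$ is arbitrary, this shows the assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:individual}}]
Part (i) follows from Lemma \ref{lem:fold} (ii) and Proposition \ref{prop:torpid}. Part (ii) follows from Propositions \ref{prop:balanced} and \ref{prop:rapid}. Part (iii) follows from Proposition \ref{prop:retract}, together with \eqref{eq:lower} and Proposition \ref{prop:bottleneck} for $\delta=1/2$.
\end{proof}

\subsection{The dichotomy and undecidability}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:dichotomy}}]
Part (i) follows from Lemma \ref{lem:homotopy} (iii) and Propositions \ref{prop:balanced} and \ref{prop:rapid}.

For (ii), let $H$ retract onto a stiff graph $K$. We will find weights for which $Q\mathbf 1$ is injective and each $a\in K$ is the unique maximizer on $V$ of some profile. These conditions are open. They imply that $\G$ is reduced and $K\subseteq H^*\subseteq H$. Then $H^*$ retracts onto $K$, and Proposition \ref{prop:torpid} applies.

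We first construct a stochastic matrix $P_0$ on $K$ and a function $y:K\to(0,1)$ such that the points $p_a=(y(a),P_0y(a))$ are distinct and lie on the quarter circle
\[
\{(s,t):s,t>0,\ s^2+t^2=1\}.
\]
Take a maximal matching among the edges of $K$ that are not loops. On each matched pair $\{a,a'\}$, let $P_0$ exchange $a$ and $a'$, and choose $(y(a),y(a'))$ on the quarter circle so that all these values of $y$ are distinct. Now let $z$ be unmatched. It has at least two neighbors in $K$, and all of them other than $z$ itself are matched. There are two cases.
\begin{itemize}
\item If $z$ has two matched neighbors $b,b'$, choose $t$ strictly between $y(b)$ and $y(b')$, and put $y(z)=\sqrt{1-t^2}$.
\item Otherwise $N_K(z)=\{z,b\}$. Choose $t$ strictly between $1/\sqrt2$ and $y(b)$, and put $y(z)=\sqrt{1-t^2}$. Then $t$ lies strictly between $y(z)$ and $y(b)$.
\end{itemize}
In either case there is a probability vector $P_0(z,\cdot)$ on the two neighbors with $P_0y(z)=t$. Generic choices of $t$ keep the points $p_a$ distinct.

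By strict convexity, for each $a\in K$ there are positive integers $n_1,n_2$ such that $a$ is the unique maximizer of $n_1y+n_2P_0y$ on $K$. Extend $y$ to $V\setminus K$ by distinct values so negative that $n_1y+n_2<0$ there, for each of these finitely many pairs.

Next, put a symmetric conductance $w$ on the edges of $H$. It equals $1$ on the matching, $\theta P_0(z,b)$ on the edges used by an unmatched $z\in K$, and $\theta^2$ on all other edges. Let $w(a)=\sum_bw(a,b)$ and $P_\theta(a,b)=w(a,b)/w(a)$. As $\theta\to0$, the rows of $P_\theta$ indexed by $K$ converge to those of $P_0$. Also $P_\theta y\le1$ everywhere. So for small $\theta$, each $a\in K$ is the unique maximizer on $V$ of its function $n_1y+n_2P_\theta y$.

Finally, for $\eta>0$ set
\[
\alpha(a)=w(a)e^{-\eta y(a)},\qquad A(a,b)=\frac{w(a,b)}{\alpha(a)\alpha(b)}.
\]
Then $Q(a,b)=e^{\eta y(a)}P_\theta(a,b)$, so $Q\mathbf 1=e^{\eta y}$ is injective. A tree $W$ of depth two, with $n_1$ nodes at depth one and $n_2$ nodes at depth two, has
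\[
Z_W=\mathbf 1+\eta(n_1y+n_2P_\theta y)+O(\eta^2).
\]
For small $\eta$, these finitely many trees expose all the colors of $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:undecidable}}]
By the Adian--Rabin theorem \cite{Rab}, no algorithm decides whether a finite presentation defines the trivial group. Given a presentation of a group $\Lambda$, construct a finite connected simplicial $2$-complex, with at least one edge, whose fundamental group is $\Lambda*\Lambda*\Lambda$. This group is trivial if $\Lambda$ is, and has infinitely many ends otherwise.

Let $H_0$ be the bipartite graph on the nonempty faces of the complex, in which each face is adjacent to its subfaces of codimension one. Every $4$-cycle of $H_0$ consists of a vertex, a triangle containing it, and the two edges between them. Filling in these cycles gives a subdivision of the complex. Hence the square group of $H_0$ is $\Lambda*\Lambda*\Lambda$.

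We modify $H_0$ so as to rule out freezing. Let $m=|V(H_0)|$ and fix an edge $oo'$. Add a color $p$ adjacent only to $o$, and a color $p'$ adjacent only to $o'$. Use unit edge weights, and set $\alpha(o)=\alpha(o')=2m$, $\alpha(p)=\alpha(p')=m$, and $\alpha=1$ elsewhere. Denote the classes by $U\ni o$ and $U'\ni o'$. We claim that every profile $Z$ satisfies
\begin{equation}\label{eq:cone}
Z(a)\le Z(o)\ \text{ for }a\in U,\qquad Z(b)\le Z(p)\ \text{ for }b\in U'\setminus N(o),
\end{equation}
and the same inequalities with primed and unprimed symbols exchanged.

These inequalities hold for $\mathbf 1$ and are preserved by products. To see that $Q$ preserves them, let $a\in U\setminus\{o\}$. The neighbors of $a$ outside $N(o)$ contribute at most $mZ(p)$ to $QZ(a)$. This is the contribution of $p\notin N(a)$ to $QZ(o)$, so $QZ(a)\le QZ(o)$. For $b\in U'\setminus N(o)$, we have
\[
QZ(b)\le\sum_{a\in U\setminus\{o\}}\alpha(a)Z(a)\le2mZ(o)=QZ(p).
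\]
This proves the claim.

Now replace each color $a$ by $\alpha(a)$ copies with the same neighbors. The result is a simple graph $H$ with unit weights and the same profiles. By \eqref{eq:cone}, its exposed graph is a single edge. It folds back onto $H_0$, so its square group is $\Lambda*\Lambda*\Lambda$. By Theorem \ref{thm:individual}, the graph $H$ is rapid if $\Lambda$ is trivial, and is exponentially slow on spiders otherwise. Since $H$ is computable from the presentation, the proof is complete.
\end{proof}

\appendix

\section{Auxiliary proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fold}}]
Suppose that $a\ne b$ and $N(a)\subseteq N(b)$. The map $f$ that sends $a$ to $b$ and fixes all other colors satisfies $u\sim f(u')$ whenever $u\sim u'$. Using this twice shows that $f$ is a homomorphism. For (i), let $r_i$ be the composition of the first $i$ such maps.

For (ii), fold until no fold is possible. The result $K$ is connected and has an edge. If $N_K(a)=\{b\}$, then $a$ could be folded onto any other neighbor of $b$. So $N_K(b)=\{a\}$, and $K$ is an edge or a loop. As this is excluded, $K$ is stiff.
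\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reduce}}]
On each class, the linear span of the profiles is an algebra containing $\mathbf 1$. It therefore consists of all functions that are constant on the cells of $\equiv$. The matrix $Q$ maps profiles to profiles. So for any two cells $I,J$, the sum $\bar Q(I,J)=\sum_{b\in J}Q(a,b)$ is the same for all $a\in I$. Define
\[
\bar\alpha(I)=\sum_{a\in I}\alpha(a),\qquad\bar A(I,J)=\frac1{\bar\alpha(I)\bar\alpha(J)}\sum_{a\in I,\,b\in J}\alpha(a)A(a,b)\alpha(b).
\]
Then $\bar A$ is symmetric and $\bar A(I,J)\bar\alpha(J)=\bar Q(I,J)$, so the profiles agree by induction. Each cell lies in one class, so the new support is bipartite exactly when $H$ is.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:homotopy}}]
Lifts exist and are unique because $X\to H$ is bijective on neighborhoods. Suppose that a node of the tree is lifted to the class of a walk $w$, and that its neighbors have colors $b_1,\dots,b_d$. If $a'$ is adjacent to all of these colors, then the walks $(w,b_i,a')$ differ by flips. So exactly one lift of $a'$ is adjacent to all the lifted neighbors, and Glauber updates lift. Two walks in $X$ with the same endpoints project to homotopic walks, and the homotopy lifts move by move. This shows (i).

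A backtrack can be slid along a walk, and redirected, by the flips
\begin{equation}\label{eq:slide}
(a,b,a,c)\ \longleftrightarrow\ (a,c,a,c)\ \longleftrightarrow\ (a,c,b',c).
\end{equation}
Let $w^{[N]}$ denote $w$ padded to length $N$ by backtracks at its end. If two walks of length at most $N$ differ by one flip or one backtrack, then \eqref{eq:slide} shows that their paddings are related by flips. Part (ii) follows once $N$ is at least the length of every walk in a homotopy from $w$ to $w'$.

For (iii), suppose that $a$ is folded onto $b$, and choose a base color other than $a$. In a closed walk, each occurrence of $a$ can be flipped to $b$. So the inclusion of the smaller graph is surjective on square groups. It is injective because the retraction maps homotopies to homotopies. Finally, the square groups of an edge and of a loop have orders one and two.
\end{proof}

\end{document}
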